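# Minimal sets of linear rank inequalities beyond Ingleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guillé, Chan and Grant showed that only about $6^n/4$ of the $16^n$ instances of the Ingleton inequality on $n$ elements are needed. Apart from basic inequalities, these have arguments that are disjoint outside a common core. We determine how far this reduction extends, for descriptions without auxiliary variables. Using the classification of Dougherty, Freiling and Zeger, we show that the minimal set of instances of the five-variable linear rank inequalities has $13^n/4+O(12^n)$ members. For $k$ variables, with $k$ large, at least $((1-o(1))2^k)^{n-k}$ of the $2^{kn}$ substitutions are needed. Finally, replacing $k$ overlapping arguments by disjoint ones can require inequalities in $\Omega(2^k)$ variables.

## I. Introduction

A standard way to bound the rates achievable by network coding [1] is to optimize over the cone of polymatroids. For linear codes the cone can be cut down further, because dimensions of subspaces satisfy additional *linear rank inequalities*. Imposing the Ingleton inequality gives the Ingleton-LP bound [2].

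An inequality in $k$ variables can be applied to $n$ messages in $2^{kn}$ ways, since each variable may be replaced by any set of messages. For the Ingleton inequality, Guillé, Chan and Grant [3] reduced these $16^n$ instances to a unique minimal set of about $6^n/4$. They observed that an element lying in two arguments can be added to all four without weakening the instance. Each element therefore has only six useful placements.

There are no further linear rank inequalities in four variables [4], but new ones appear for every larger number [5], [6]. The five-variable list is known [5], while no finite list suffices for twenty or more variables [7]. If the reduction of [3] carried over, all $k$-variable inequalities could be imposed using $(k+2)^n$ substitutions. We show that it does not, and measure the failure.

- For five variables, the minimal set has $13^n/4+O(12^n)$ members (Theorem 1).
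- For large $k$, the base $2^k$ of naive enumeration can be lowered by at most an exponentially small fraction (Theorem 2).
- Allowing inequalities in any fixed larger number of variables leaves the base at least $2^{k-6}$. If their arguments must be disjoint and $n$ is large, at least $2^{k-6}-2$ variables are required (Theorem 3, for $k\ge7$).

The closest earlier work besides [3] is [5], [6]. Dougherty, Freiling and Zeger [5] treat ground sets of size five and, in part, six by computer. They also obtain inequalities by substituting overlapping unions into longer ones. Kinser [6] proves that his inequalities are facets by exhibiting tight rank functions, and uses an almost representable polymatroid to show that they are not instances of shorter ones. We use all three devices. The question here is how many instances are needed as the ground set grows.

## II. Rank functions

Let $\mathcal N=[n]=\{1,\dots,n\}$, and let $\mathcal F_n$ be the space of real functions on subsets of $\mathcal N$ with $h(\emptyset)=0$. We write unions by juxtaposition, and put
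$$h(X|Y)=h(XY)-h(Y),\qquad I(X;Y|Z)=h(X|Z)-h(X|YZ).$$
The *basic inequalities* say that these quantities are nonnegative. They define the polymatroid cone $\Gamma_n$.

Fix any field. Subspaces $V_1,\dots,V_n$ have the *rank function* $X\mapsto\dim V_X$, where $V_X=\sum_{i\in X}V_i$. Let $\mathcal L_n$ be the closed convex cone generated by rank functions. It is full-dimensional, since the rank functions $X\mapsto[X\cap S\ne\emptyset]$, for $S\neq\emptyset$, form a basis of $\mathcal F_n$. Here a bracketed statement denotes its indicator.

A *linear rank inequality* in $k$ variables is a form
$$\Lambda(f)=\sum_{\emptyset\ne T\subseteq[k]}\lambda_Tf(T)$$
that is nonnegative on $\mathcal L_k$. These forms make up a closed pointed cone. We call $\Lambda\neq0$ *extreme* if it spans an extreme ray of that cone. We call it *exposed* if, for some $g\in\mathcal L_k$, the linear rank inequalities vanishing at $g$ are exactly the nonnegative multiples of $\Lambda$. An *information inequality* is a form that is nonnegative on entropy functions. Every information inequality is a linear rank inequality [4], [5].

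**Definition 1.** A *substitution* is a tuple $\phi=(\alpha_1,\dots,\alpha_k)$ of subsets of $\mathcal N$, called its *arguments*. Put $\alpha_T=\bigcup_{i\in T}\alpha_i$ and $h^\phi(T)=h(\alpha_T)$. The inequality $\Lambda(h^\phi)\ge0$ is an *instance* of $\Lambda$. We call $\phi$ *disjoint* if every element lying in two arguments lies in all of them.

Substitution maps $\mathcal L_n$ into $\mathcal L_k$. For a set $\Phi$ of substitutions, let $\Gamma_n(\Phi)$ consist of those $h\in\Gamma_n$ for which every $h^\phi$, $\phi\in\Phi$, satisfies all linear rank inequalities.

**Definition 2.** Let $\Gamma_n^{(k)}$ be the cone obtained in this way from all substitutions with $k$ arguments. Let $M_k(n)$ be the least size of a set $\Phi$ of such substitutions with $\Gamma_n(\Phi)=\Gamma_n^{(k)}$.

Thus $\Gamma_n^{(4)}$ is the cone studied in [3]. In $M_k(n)$, the basic inequalities are free, and one substitution pays for all inequalities on its arguments, even if there are infinitely many.

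An *upset* is a family of nonempty sets closed under taking supersets. A *downset* is a family closed under taking subsets. We need the following standard secret sharing construction [8].

**Lemma 1.** For every upset $\mathcal A$ on a finite set, there are subspaces $V_i$ and a vector $z\ne0$ such that $z\in V_T$ exactly when $T\in\mathcal A$. Moreover, $V_i=\langle z\rangle$ if $\{i\}\in\mathcal A$, and $V_i\cap V_j=0$ for $i\ne j$ unless both $\{i\},\{j\}\in\mathcal A$.

*Proof.* Take generators $z$ and $z_{S,i}$, where $S$ is minimal in $\mathcal A$ and $i\in S$. Impose only the relations $z=\sum_{i\in S}z_{S,i}$. Let $V_i$ be spanned by the $z_{S,i}$. Any relation among $z$ and the generators of $V_T$ is a combination of defining relations with $S\subseteq T$. The assertions follow. ∎

## III. Instances: properties and minimal sets

The *role* of an element $x$ in $\phi$ is the set $\sigma=\{i:x\notin\alpha_i\}$ of arguments that omit it. A *profile* is a nonnegative, nonincreasing function $s$ on the nonempty subsets of $[k]$. Every profile is a nonnegative combination of indicators of downsets. Given $\Lambda$, the *gain* of a role is the linear function
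$$G_\sigma(s)=\sum_{\emptyset\ne T\subseteq\sigma}\lambda_T\,s(T).$$

**Property 1 (Changing one role).** Let $h\in\Gamma_n$, and let $x$ have role $\sigma$ in $\phi$. Then $s(T)=h(x\,|\,\alpha_T\setminus x)$ is a profile, and
$$\Lambda(h^\phi)=\sum_{T\neq\emptyset}\lambda_T\,h(\alpha_Tx)-G_\sigma(s).$$

This holds because $x\notin\alpha_T$ exactly when $T\subseteq\sigma$. Neither $s$ nor the first sum depends on the role of $x$.

**Definition 3.** A set $\mathcal E$ of roles is *sufficient* for $\Lambda$ if, for every profile $s$, it contains a maximizer of $\sigma\mapsto G_\sigma(s)$. Let $\rho(\Lambda)$ be the least size of a sufficient set.

**Proposition 1.** If $\mathcal E$ is sufficient, then the basic inequalities and the $|\mathcal E|^n$ instances with all roles in $\mathcal E$ imply every instance of $\Lambda$.

*Proof.* Given $h\in\Gamma_n$ and $\phi$, move the elements one at a time to maximizing roles in $\mathcal E$. By Property 1, $\Lambda(h^\phi)$ never increases. ∎

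Define the *excess* of a triple $\sigma$ as the sum of the coefficients of its singletons and the positive coefficients of its pairs.

**Property 2 (Small roles).** Let $\Lambda$ be a linear rank inequality with $\sum_T\lambda_T=0$. Then the empty role, the triples of positive excess and the roles of size at least four form a sufficient set.

*Proof.* Evaluating $\Lambda$ on the rank function $T\mapsto[T\not\subseteq\tau]$ gives $\sum_{\emptyset\ne T\subseteq\tau}\lambda_T\le0$ for every $\tau$. Hence the coefficients have nonpositive sum over any downset on at most two elements, and over all subsets of a triple. Over any other downset on a triple, their sum is at most the excess. So every omitted role has $G_\sigma\le0=G_\emptyset$ on all profiles. ∎

**Example 1.** For the Ingleton inequality, Property 2 leaves the empty role, four triples and $[4]$. These are the six placements of [3].

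We next prove a converse to Proposition 1. Call $\Lambda$ *spread* if every variable $i$ either has $\lambda_{\{i\}}\ne0$ or lies in at least three pairs with nonzero coefficients.

**Property 3.** Let $\Lambda$ be spread. If every $T$ with $\lambda_T\ne0$ is a union of sets from a list of $k$ subsets of $[k]$, then the list consists of the $k$ singletons.

*Proof.* Suppose that $j\ge1$ singletons are missing. Their coefficients are zero. Every pair with nonzero coefficient that contains one of them must itself be listed. There are at least $3j/2$ such pairs, but only $j$ places remain. ∎

For $n\ge k$, call a substitution *standard* if $\alpha_i\cap[k]=\{i\}$ for all $i$. Two standard substitutions are *equivalent* if each $x>k$ has the same gain function in both. By Property 1, they then give the same instance of $\Lambda$.

**Proposition 2.** Let $n\ge k\ge4$, let $\Lambda$ be exposed and spread, and let $\mathcal E$ be a smallest sufficient set. Let $\phi$ be standard, with role $\sigma_x\in\mathcal E$ for each $x>k$. Then there is $h\in\Gamma_n$ such that

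1. $\Lambda(h^\phi)<0$;
2. $h^\psi\in\mathcal L_k$ for every $\psi$ with $k$ arguments, unless a reordering of $\psi$ is standard and equivalent to $\phi$.

We may also require that, for all standard $\psi$, the function $h^\psi$ satisfies a prescribed finite list of linear rank inequalities not proportional to $\Lambda$.

*Proof.* Let $g$ expose $\Lambda$. First,
$$\Lambda(y)>0\quad\Longrightarrow\quad Lg+y\in\mathcal L_k\ \text{ for all large }L.\tag{1}$$
Indeed, the linear rank inequalities $\Lambda'$ of norm one with $\Lambda'(y)\le0$ form a compact set, and $\Lambda'(g)$ is positive on it.

By minimality of $\mathcal E$, there is a profile $s_x$ at which $\sigma_x$ beats every other member of $\mathcal E$. The cone of profiles is full-dimensional, so we may perturb $s_x$ until distinct gain functions take distinct values there. Sufficiency then gives $G_{\sigma_x}(s_x)>G_\tau(s_x)$ whenever $G_\tau\ne G_{\sigma_x}$.

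Write $s_x$ as a nonnegative combination of indicators of downsets. Apply Lemma 1 on $[k]$ to the complement of each, assigning $\langle z\rangle$ to $x$ and the zero space to the remaining elements. The same combination of these rank functions is some $f_x\in\mathcal L_n$ with $f_x(x|T)=s_x(T)$. Put $f=\sum_{x>k}f_x$. For a standard $\psi$ with roles $\tau_x$, Property 1 gives
$$\Lambda(f^\psi)=\text{constant}-\sum_{x>k}G_{\tau_x}(s_x).$$
We can therefore choose $y\in\mathcal F_k$ with $\Lambda(y+f^\phi)<0$, and with $\Lambda(y+f^\psi)>0$ for every standard $\psi$ inequivalent to $\phi$. For large $L$, set
$$h(X)=f(X)+(Lg+y)(X\cap[k]).$$
Assertion 1 holds, and (1) gives assertion 2 for reorderings of standard substitutions.

For any other $\psi$, let $\psi_0$ consist of its arguments intersected with $[k]$. By Property 3, some $T$ with $\lambda_T\ne0$ is not a union of arguments of $\psi_0$. Change $y$ at $T$ alone to obtain $y'$ with $\Lambda(y')>0$. Then $h^\psi=f^\psi+(Lg+y')^{\psi_0}$, which lies in $\mathcal L_k$ by (1).

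This covers every substitution with an empty argument. Since $k\ge4$, all basic inequalities hold. Finally, each nonzero prescribed inequality is positive at $g$, so it holds once $L$ is large. ∎

**Corollary 1.** If $n\ge k\ge4$ and $\Lambda$ is extreme and spread, then $M_k(n)\ge\rho(\Lambda)^{n-k}$.

*Proof.* The exposed points of a compact convex set are dense among its extreme points [9, Theorem 18.6]. Apply this to a base of the cone of inequalities. A small perturbation of $\Lambda$ remains spread, and insufficient sets remain insufficient. So we may assume that $\Lambda$ is exposed.

By Proposition 2, any $\Phi$ defining $\Gamma_n^{(k)}$ contains, up to reordering, a substitution equivalent to each of the $|\mathcal E|^{n-k}$ choices of $\phi$. These choices are pairwise inequivalent, since members of $\mathcal E$ have distinct gains. A substitution has at most one standard reordering, so the bound follows. ∎

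We can now state the main results. Their proofs occupy the next three sections.

**Theorem 1.** The unique minimal set of inequalities defining $\Gamma_n^{(5)}$ has $\frac14 13^n+O(12^n)$ members, and $M_5(n)=\Theta(13^n)$. For $n\ge6$, the disjoint substitutions with five arguments do not suffice.

**Theorem 2.** There is $\gamma>0$ such that, for all sufficiently large $k$ and all $n\ge k$,
$$\big(2^k-2^{(1-\gamma)k}\big)^{n-k}\le M_k(n)\le2^{kn}.$$

**Theorem 3.** For every $k\ge7$ there is an information inequality $\Psi$ in $k$ variables with the following property. Let $n\ge k$, and let $\Phi$ be a set of substitutions with at most $\ell$ arguments each. Suppose that all instances of $\Psi$ hold on $\Gamma_n(\Phi)$. Then

1. $|\Phi|\ge2^{(k-6)(n-k-\ell)}$;
2. if all members of $\Phi$ are disjoint and $n\ge k+2^{k-6}$, then $\ell\ge2^{k-6}-2$.

Both parts of Theorem 3 are close to sharp. For $k\le\ell\le n$, devoting $\ell-k$ arguments to single elements shows that $2^{k(n+k-\ell)}$ substitutions suffice. Also, $2^k-1$ disjoint arguments always suffice, namely the regions of the Venn diagram of $\alpha_1,\dots,\alpha_k$.

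## IV. Proof of Theorem 1

We use the following computer-assisted result [5, Section 4]. Over every field, $\mathcal L_5$ is defined by basic inequalities, instances of the Ingleton inequality, and the permutations of the 24 inequalities in Table I. Each of the 24 is irredundant, and hence exposed.

### A. Sufficient roles

In Table I, $(X;Y)_Z$ stands for $I(X;Y|Z)$, and the numbering is that of [5]. The third column gives the singleton terms and the positive pair terms of $\Lambda$, with $T$ written for $h(T)$. The last column is read off from the third.

**Table I**

| | $\Lambda$ | Singletons and positive pairs | Positive excess |
|---|---|---|---|
|1|$(a;b)_c+(a;b)_d+(c;d)_e+(a;e)-(a;b)$|$ab+ac+ad+bc+bd+ce+de-b-c-d$|$abc,abd,ace,ade$|
|2|$(a;b)_c+(a;c)_d+(a;d)_e+(b;e)-(a;b)$|$ab+ac+ad+ae+bc+cd+de-a-c-d$|$abc,abe,ade$|
|3|$(a;c)+(a;b)_d+(b;e)_c+(a;d)_{ce}-(a;b)$|$ab+ad+bc+bd-b-d$|$abc,abd$|
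|4|$(a;c)+(a;b)_{de}+(b;d)_c+(a;e)_{cd}-(a;b)$|$ab+bc-b$|$abc$|
|5|$(a;c)+(b;d)_c+(a;e)_d+(a;b)_{ce}+(b;c)_{de}-(a;b)$|$ab+ad+bc+cd-b-d$|$abc,acd$|
|6|$(a;c)+(b;d)_e+(d;e)_c+(a;b)_{cd}+(a;c)_{de}-(a;b)$|$ab+be+ce-b-e$|none|
|7|$(a;c)_d+(a;e)_c+(b;d)+(b;d)_{ce}+(a;b)_{de}-(a;b)$|$ab+ac+ad+cd-a-c$|$abd,acd$|
|8|$(a;b)_c+(a;b)_d+(a;b)_e+(c;d)+(cd;e)-2(a;b)$|$2ab+ac+ad+ae+bc+bd+be-2a-2b$|none|
|9|$(a;c)+(a;b)_d+(a;b)_e+(d;e)+(b;de)_c-2(a;b)$|$2ab+ad+ae+bc+bd+be-a-2b$|$abd,abe,ade$|
|10|$(a;b)_c+(a;b)_d+(c;d)+(a;e)+(b;d)_e+(a;c)_{de}-2(a;b)$|$2ab+ac+ad+bc+bd+be-a-2b$|$abc,abd,acd$|
|11|$(a;c)_{bd}+(a;ce)+(a;b)_{de}+(b;d)_{ce}-(a;bc)$|$0$|none|
|12|$(a;c)+(a;b)_d+(a;d)_e+(b;e)_c+(a;c)_{be}+(c;e)_{bd}-(a;bc)$|$ad+ae+ce+de-d-e$|$ace,ade$|
|13|$(a;b)_d+(a;ce)+(b;d)_{ce}+(a;c)_{be}+(c;e)_{bd}-(a;bc)$|$ad-d$|none|
|14|$(a;d)+(b;e)_d+(a;b)_{ce}+(a;c)_{bd}+(a;c)_{de}-(a;bc)$|$0$|none|
|15|$(a;d)+(b;e)_d+(a;c)_e+(a;b)_{cd}+(a;c)_{bd}+(b;d)_{ce}-(a;bc)$|$ae+de-e$|$ade$|
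|16|$(a;b)_{cd}+(a;c)_{bd}+(bc;d)_e+(b;c)_{de}+(a;e)-(a;bc)$|$0$|none|
|17|$(ab;d)+(a;d)_{bc}+(b;d)_{ac}+(a;c)_{be}+(b;c)_{ae}+(a;b)_{de}+(c;e)_d-(ab;cd)$|$0$|none|
|18|$(b;c)+(a;b)_d+(a;c)_d+(b;d)_e+(c;d)_e+(a;e)-(a;b)-(a;c)$|$ab+ac+2ad+bd+be+cd+ce+2de-a-2d-e$|$abc,abd,acd,bce,bde,cde$|
|19|$(b;d)+2(a;c)_d+(a;b)_e+(d;e)+(b;e)_{cd}+(c;d)_{be}-(a;b)-(a;c)$|$ab+ac+2ad+ae+cd-2a-c$|$abd,acd,ade$|
|20|$(b;c)+(b;d)+(a;c)_d+(a;b)_e+(a;e)_b+(c;d)_e+(b;e)_{cd}-(a;b)-(a;c)$|$2ab+ac+ad+ae+2be+ce+de-2a-2e$|$abc,abd,abe,bce,bde$|
|21|$(b;d)+(a;c)_d+(a;d)_e+(c;e)+(a;b)_{ce}+(b;c)_{de}+(b;e)_{cd}-(a;b)-(a;c)$|$ab+ac+ad+ae-2a$|none|
|22|$(a;b)_c+(a;b)_d+(c;d)+(a;c)_e+(a;d)_e+2(b;e)+(b;c)_{de}+(c;e)_{bd}-2(a;b)-(a;c)$|$2ab+2ac+ad+2ae+bc+ce-3a-c$|$abc,abe,ace,bce$|
|23|$(a;b)_d+2(a;c)_e+(b;e)+(d;e)+(a;b)_{cd}+2(b;d)_{ce}+(c;e)_{bd}-(a;b)-(a;bc)$|$ab+ad+2ae-2a$|$abe,ade$|
|24|$(b;d)+(b;c)_e+(c;e)_d+(a;e)+(a;c)_{bd}+(ab;d)_c+(a;d)_{be}+(a;b)_{de}-(a;cd)-(b;cd)$|$ce-c$|none|

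In each row the weights of the unconditional terms sum to zero, so $\sum_T\lambda_T=0$. Property 2 gives at most 12 sufficient roles in every row except row 18, where it gives a set $\mathcal E$ of 13. By Proposition 1 and [3], everything other than row 18 contributes only $O(12^n)$ inequalities.

### B. Row 18 needs thirteen roles

From now on, let $\Lambda$ be row 18. In full it reads
$$ab+ac+2ad+bd+be+cd+ce+2de-a-2d-e-bc-ae-abd-acd-bde-cde.$$
It is spread, and it is invariant under $a\leftrightarrow e$ and $b\leftrightarrow c$. Its singleton coefficients show that these swaps generate all its symmetries. The four symmetries preserve $\mathcal E$.

For $\sigma\in\mathcal E$, let $s_\sigma$ be the indicator of the following sets: all singletons, the pairs inside $\sigma$ with positive coefficient, and the pair $bc$ if it is not inside $\sigma$. Represent a role $\tau$ by its indicator vector $(a,b,c,d,e)\in\{0,1\}^5$. Up to symmetry, its gains are these polynomials.

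| $\sigma$ | $G_\tau(s_\sigma)$ |
|---|---|
|$\emptyset$|$-a-2d-e-bc$|
|$abc$|$a(b+c-1)-2d-e$|
|$abd$|$a(b-1)+d(2a+b-2)-e-bc$|
|$abcd$|$a(b+c-1)+d(2a+b+c-2)-e$|
|$abde$|$(a+e)(b-1)+d(2a+2e+b-2)-bc$|
|$abce$|$(a+e)(b+c-1)-2d$|
|$abcde$|$(a+e)(b+c-1)+d(2a+2e+b+c-2)$|

In the first row, the maximizers are $\emptyset$, $\{b\}$ and $\{c\}$. In each other row, the only maximizer is $\tau=\sigma$. Thus $\rho(\Lambda)=13$, and Corollary 1 together with part A gives $M_5(n)=\Theta(13^n)$.

For $n\ge6$, apply Proposition 2 with $\sigma_6=abc$. No other role has the same gain function. So element 6 lies in exactly two arguments of every violated substitution, and none of these is disjoint.

### C. Counting the inequalities

Call a substitution *full* if its roles lie in $\mathcal E$ and include all five roles of size four. Of the $13^n$ substitutions with roles in $\mathcal E$, all but $O(12^n)$ are full. The four symmetries act freely on the full ones and preserve the instance.

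A full $\phi$ becomes standard after renaming the elements. Apply Proposition 2, prescribing all other facets of $\mathcal L_5$. Among all instances of facets of $\mathcal L_5$, the resulting $h$ violates only the inequality $\Lambda(h^\phi)\ge0$. This inequality is therefore irredundant.

Suppose that a full $\psi$ gives the same inequality, up to scaling. Then $\Lambda(h^\psi)<0$. So a reordering of $\psi$ is equivalent to $\phi$, and it must be a symmetry of $\Lambda$ because the other facets hold. Its roles then lie in $\mathcal E$, so it equals $\phi$.

The full substitutions thus give $\frac14 13^n-O(12^n)$ distinct irredundant inequalities. The minimal description is unique up to scaling because $\Gamma_n^{(5)}$ is full-dimensional. ∎

## V. Proof of Theorem 2

The upper bound is trivial. By Corollary 1, it is enough to find a spread extreme inequality for which nearly every role is the unique maximizer at some profile.

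### A. Two sequences of variables

Let $k\ge6000$, $r=\lfloor k/2000\rfloor$ and $m=8kr+2$. Partition $[k]$ into classes $P_0,P_1,Q_0,Q_1$, each of size at least $\lfloor k/4\rfloor$. Put $P=P_0P_1$ and $Q=Q_0Q_1$. We choose
$$u_i\in P_{i\bmod2},\qquad w_i\in Q_{i\bmod2}\qquad(0\le i\le m+1).$$

Pick $u_0,u_1,w_m,w_{m+1}$ arbitrarily, and call these four variables *special*. Cut the indices $2,\dots,m-1$ into $kr$ *blocks* of eight consecutive indices, so that each block has sixteen entries. Make each variable the *target* of $r$ blocks. In each block, place the target as $u_t$ or $w_t$, where $t$ is the middle index of the correct parity.

Fill the remaining positions one at a time. At each step, avoid any variable that

- is special, or occupies a position two steps away in the same sequence;
- already occurs in a block with the same target as the current block;
- has already been used $40r$ times;
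- is already adjacent, somewhere in its sequence, to a variable next to the current position.

These rules exclude at most $6+16r+(k/10+1)+160r<\lfloor k/4\rfloor$ variables of the required class. So a choice always exists.

Put $U_i=\{u_i,u_{i+1}\}$ for $0\le i\le m$, and $\bar U_i=U_{i-1}U_i$ for $1\le i\le m$. Define $W_i$ and $\bar W_i$ likewise, and call all these sets *listed*. The pairs $U_i$ are distinct, and each meets both $P_0$ and $P_1$. Hence
$$U_j\subseteq\bar U_i\quad\text{only for }j\in\{i-1,i\},\tag{2}$$
and the same holds for the $W_j$.

### B. A chain inequality

Define the following pairs of sets, called *cells*:
$$E=(U_0,W_m),\qquad R_{2i}=(U_i,W_i)\quad(0\le i\le m),$$
$$R_{2i-1}=(U_i,W_{i-1}),\quad S_{2i-1}=(\bar U_i,W_{i-1}),\quad S_{2i}=(U_i,\bar W_i)\quad(1\le i\le m).$$
Thus $S_j$ is the componentwise union of $R_{j-1}$ and $R_j$. Writing $I(C)=I(U;W)$ for a cell $C=(U,W)$, set
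$$\Lambda=I(E)+\sum_{j=1}^{2m}I(S_j)-\sum_{j=0}^{2m}I(R_j).\tag{3}$$
This is a two-sided variant of Kinser's chain [6], shaped like the chained Bell inequalities [10]. Its form is unchanged by the reflection $U_i\leftrightarrow W_{m-i}$.

To check validity, put $Z_j=V_U\cap V_W$ for $R_j=(U,W)$. Then $\dim Z_j=I(R_j)$ and $\dim(Z_{j-1}+Z_j)\le I(S_j)$. So intersecting $Z_0\cap\dots\cap Z_{j-1}$ with $Z_j$ lowers its dimension by at most $I(S_j)-I(R_j)$. The final intersection lies in $V_{U_0}\cap V_{W_m}$, which proves $\Lambda\ge0$.

### C. An extreme summand

Write $\Lambda$ as a finite sum of extreme inequalities, and let $\Lambda'$ be one of them. It vanishes on every rank function on which $\Lambda$ vanishes. Rank functions depending only on $P$, or only on $Q$, are of this kind, and they span all functions depending only on $P$, or only on $Q$. Consequently
$$\Lambda'=\sum_{\emptyset\ne U\subseteq P}\ \sum_{\emptyset\ne W\subseteq Q}\kappa(U,W)\,I(U;W),\qquad\kappa(U,W)=-\lambda'_{UW}.$$

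Let $\mathcal A$ and $\mathcal B$ be upsets on $P$ and $Q$. Apply Lemma 1 to both, in spaces meeting only in $\langle z\rangle$. This gives a rank function with $I(U;W)=[U\in\mathcal A][W\in\mathcal B]$. Call a cell *active* if it lies in $\mathcal A\times\mathcal B$. Whenever the active cells cancel in (3),
$$\sum_{U\in\mathcal A,\ W\in\mathcal B}\kappa(U,W)=0.\tag{4}$$

*C.1. Pairs below no cell.* Suppose that $(U,W)$ is contained componentwise in no cell. The upsets generated by $U$ and $W$ activate no cell. By (4) and downward induction, $\kappa(U,W)=0$.

*C.2. Unlisted sets.* We claim that every unlisted nonempty $U\subseteq P$ satisfies
$$\sum_W\kappa(U,W)=0,\qquad\text{and}\qquad\kappa(U,\cdot)=0\ \text{ if }U\not\subseteq U_0.\tag{5}$$
By C.1 we may assume that $U$ lies in a listed set. It then has at most two elements and contains no listed set.

Consider the upsets $\mathcal A=\{U':U'\not\subseteq U\}$ and $\mathcal A\cup\{U\}$. Both contain all listed subsets of $P$. With either one, the active cells cancel if $\mathcal B$ contains all listed subsets of $Q$. They also cancel if $\mathcal B$ is generated by $W_0,\dots,W_j$ with $j<m$, since they are then $R_0,\dots,R_{2j+1}$ and $S_1,\dots,S_{2j+2}$. Subtracting the two equations (4) gives
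$$\sum_{W\in\mathcal B}\kappa(U,W)=0\tag{6}$$
for all these $\mathcal B$. This includes the first part of (5).

If an unlisted $W$ lies in a listed set, apply (6) to $\{W':W'\not\subseteq W\}$ with and without $W$ added. Together with C.1, this gives $\kappa(U,W)=0$ for every unlisted $W$. The other cases of (6) now give
$$\kappa(U,W_j)+\kappa(U,\bar W_{j+1})=0\quad(j<m),\qquad\kappa(U,W_m)=0.$$

If $U\not\subseteq U_0$, remove the subsets of $U_0$ from both upsets on $P$. They still differ exactly in $U$. Let $\mathcal B$ be generated by $W_j,\dots,W_m$, where $j\ge1$. The active cells are the $R_i$ and $S_i$ with $i\ge2j$, so (6) holds again. It gives
$$\kappa(U,\bar W_j)+\kappa(U,W_j)=0\quad(1\le j\le m).$$
The last two displays force $\kappa(U,\cdot)=0$, proving (5). By reflection, (5) also holds for subsets of $Q$, with $W_m$ in place of $U_0$.

By (2), a pair of listed sets below a cell is itself a cell. So $\kappa$ is supported on cells and on *stray pairs*, meaning pairs below a cell in which one side is a single special variable.

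*C.3. Cells.* For $j<2m$, take the upsets generated by the sides of $R_0,\dots,R_j$. They contain no singletons, so stray pairs do not enter (4). The active cells are $R_0,\dots,R_j$ and $S_1,\dots,S_{j+1}$. Taking differences gives $\kappa(R_j)+\kappa(S_{j+1})=0$.

Reflection gives $\kappa(R_j)+\kappa(S_j)=0$ for $j\ge1$. So for some $\mu$, we have $\kappa(S_j)=\mu$ and $\kappa(R_j)=-\mu$ for all $j$. The values of $\mu$ sum to one over the summands. We choose a summand with $\mu>0$ and rescale it so that $\mu=1$.

### D. Counting roles

By (5), unlisted subsets of $P$ or of $Q$ have coefficient zero in $\Lambda'$. Apart from contributions of stray pairs, for $0<i<m$ the coefficients are
$$-1\ \text{ on }U_i,\ W_i,\qquad+1\ \text{ on }\bar U_i,\ \bar W_i,\ U_iW_i,\ U_iW_{i-1}.\tag{7}$$

Take a block with target $v=u_t$. For a target $w_t$, use $W$ in place of $U$ in tests 2 and 3 below. Each test is the indicator profile of the downset generated by the stated sets.

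Every cell above a listed set in a test uses only entries with indices from $t-3$ to $t+3$. These lie in the block, so only the target can be special. A stray pair alters the coefficient of a listed set only through a special variable on the opposite side. Hence stray pairs do not affect the following gains.

1. For nonspecial $v$, use $\bar U_t$, $\bar W_t$, $U_{t-1}W_{t-1}$, $U_tW_{t-1}$ and $U_tW_t$. View these as the five edges of a graph on the four vertices $U_{t-1},U_t,W_{t-1},W_t$. By (7), the gain of $\tau$ is the number of edges minus the number of vertices contained in $\tau$. It equals 1 if $\bar U_t\bar W_t\subseteq\tau$, and is at most 0 otherwise.
2. For any $v$, use $U_t$. The gain is $-[U_t\subseteq\tau]$.
3. For special $v$, use $\bar U_{t-1},\bar U_t,\bar U_{t+1}$. If $\tau$ contains $u_{t\pm1}$ and $u_{t\pm2}$, the gain is $-1$ when $v\in\tau$ and $-2$ otherwise.

Test 2 shows that every variable lies in at least $r\ge3$ pairs with coefficient $-1$. So $\Lambda'$ is spread.

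Call $\sigma\subseteq[k]$ *good* if every variable is the target of some block whose other fifteen entries all lie in $\sigma$. For a good $\sigma$, choose one such block for each $v$. Apply test 1 if $v\in\sigma$ is nonspecial, test 2 if $v\notin\sigma$, and test 3 if $v\in\sigma$ is special. Add these profiles, giving those from test 1 a sufficiently large weight.

The role $\sigma$ scores 1 on each use of test 1, so every maximizer $\tau$ does too. Thus $\tau$ contains all nonspecial members of $\sigma$. Among such roles, each remaining test is maximized exactly when $\tau$ agrees with $\sigma$ at its target. Hence $\sigma$ is the unique maximizer, and belongs to every sufficient set.

For each target, the $15r$ other entries of its blocks are distinct variables. A uniformly random $\sigma$ therefore fails to be good with probability at most $k(1-2^{-15})^r$. It follows that
$$\rho(\Lambda')\ge2^k\Big(1-k\,(1-2^{-15})^{\lfloor k/2000\rfloor}\Big),$$
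and Corollary 1 completes the proof. ∎

## VI. Proof of Theorem 3

### A. The information inequality

Put $r=k-6$ and $m=2r+1$. Name the variables $a,b,c,e,p,q,v_1,\dots,v_r$. Let $C_0=b$ and $C_m=c$, and let $C_1,\dots,C_{2r}$ be
$$pv_1,\ qv_1,\ qv_2,\ pv_2,\ pv_3,\ qv_3,\ \dots$$
Then $C_j\subseteq C_{i-1}C_i$ only for $j\in\{i-1,i\}$. Define
$$\Psi=\sum_{i=1}^mI(a;C_{i-1}|C_i)+I(b;c)-I(a;b)+I(a;b|e)+2I(a;e|b)+m\,I(b;e|a).$$
This is an instance of the chain in [6] and [5, (25)], with correction terms obtained by the method of [11], [12].

To prove validity, note that $e$ appears only together with $a$ and $b$. We may therefore assume that $e$ is conditionally independent of the other variables given $ab$. Then $\eta(X)=h(e|X)-h(e|ab)$ is nonnegative and nonincreasing on sets not containing $e$. Expanding $I(Y;Y'|Xe)\ge0$ gives
$$\eta(X)\le\eta(Y)+\eta(Y')+I(Y;Y'|X).$$
Apply this with $(X,Y,Y')=(C_i,a,C_{i-1})$ for each $i$, and with $(\emptyset,b,c)$. Summing yields
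$$I(e;ab)\le\sum_iI(a;C_{i-1}|C_i)+I(b;c)+2I(a;e|b)+m\,I(b;e|a).$$
Since $I(a;b)\le I(a;b|e)+I(e;ab)$, we get $\Psi\ge0$.

### B. Summands of an instance

Identify the $k$ variables with the elements of $[k]\subseteq\mathcal N$. For arbitrary $D_1,\dots,D_r\subseteq\mathcal N\setminus[k]$, let $\Psi_D$ be the instance replacing each $v_j$ by $v_jD_j$. Let $X_i$ be the image of $C_i$, and put $Y_i=X_{i-1}X_i$. Again, $X_j\subseteq Y_i$ only for $j\in\{i-1,i\}$.

**Lemma 2.** Suppose that a linear form $\Lambda'$ on $\mathcal F_n$ vanishes on every rank function on which $\Psi_D$ vanishes. Then its coefficients $\lambda'_{aY_1},\dots,\lambda'_{aY_m}$ are equal.

*Proof.* On functions that do not depend on $a$, we have $\Psi_D=I(b;c)+mI(b;e)$. These functions have a basis of rank functions: $X\mapsto[x\in X]$ for $x\ne a$, and the circuits $X\mapsto|X\cap S|-[S\subseteq X]$ for $a\notin S$ and $|S|\ge2$. On this basis, $I(b;c)$ is nonzero only at the circuit $bc$, and $I(b;e)$ only at the circuit $be$. So on these functions,
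$$\Lambda'=\theta I(b;c)+\theta'I(b;e)$$
for some constants $\theta,\theta'$.

Let $\mathcal P$ be the downset generated by $be,Y_1,\dots,Y_m$. Define two families of downsets:

- for $1\le i\le m$, let $\mathcal D_i$ consist of the members of $\mathcal P$ containing none of $X_i,\dots,X_m$;
- for $0\le i<m$, let $\mathcal D'_i$ consist of the members of $\mathcal P$ containing none of $\{e\},X_0,\dots,X_i$.

For any such $\mathcal D$, apply Lemma 1 on $\mathcal N\setminus a$ to its complement, and put $V_a=\langle z\rangle$. The resulting rank function $f$ satisfies
$$f(a|W)=[W\in\mathcal D],\qquad I(a;X_{j-1}|X_j)=[X_j\in\mathcal D]-[Y_j\in\mathcal D],\qquad I(b;c)=0.$$
For $\mathcal D_i$, all chain terms vanish and $V_a,V_b,V_e$ are independent. For $\mathcal D_i'$, the chain terms sum to one and $V_a=V_b=V_e=\langle z\rangle$. In both cases $\Psi_D(f)=0$. Separating $f$ from the function $X\mapsto f(X\setminus a)$, we obtain
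$$0=\Lambda'(f)=\theta'I(b;e)+\sum_{W\in\mathcal D}\lambda'_{aW}.$$
The last sum is therefore constant within each family.

For $1\le i<m$, let $\mathcal Q_i$ consist of the members of $\mathcal P$ containing $X_i$. Each lies in $Y_i$ or $Y_{i+1}$, so
$$\mathcal D_{i+1}\setminus\mathcal D_i=\mathcal Q_i\setminus\{Y_{i+1}\},\qquad\mathcal D'_{i-1}\setminus\mathcal D'_i=\mathcal Q_i\setminus\{Y_i\}.$$
The coefficients $\lambda'_{aW}$ sum to zero over both differences. Hence $\lambda'_{aY_i}=\lambda'_{aY_{i+1}}$. ∎

### C. Counting substitutions

The cone $\Gamma_n(\Phi)$ is the intersection of $\Gamma_n$ with one closed convex cone for each $\psi\in\Phi$. All these cones contain $\mathcal L_n$, so they share an interior point. The dual of their intersection is then the sum of their duals [9, Corollary 16.4.2].

Thus $\Psi_D$ is a sum of multiples of basic inequalities and one linear rank inequality for each $\psi$. The summand belonging to $\psi$ involves only unions of arguments of $\psi$, since its cone leaves the other coordinates free.

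Every summand satisfies the hypothesis of Lemma 2. The coefficient of $h(aY_1)$ in $\Psi_D$ is $-1$, so some summand has negative coefficients on all $m\ge3$ sets $aY_i$. A basic inequality has at most two negative coefficients. Hence, for a single $\psi\in\Phi$, all the sets
$$aY_{2j}=a\,p\,q\,v_jD_j\qquad(1\le j\le r)$$
are unions of arguments of $\psi$.

Each $\psi$ has at most $2^\ell$ such unions, so it serves at most $2^{r\ell}$ of the $2^{r(n-k)}$ choices of $(D_1,\dots,D_r)$. This proves part 1.

If $n\ge k+2^r$, choose the $D_j$ so that all $2^r$ membership patterns occur outside $[k]$. Elements with different patterns must have different roles in $\psi$. A disjoint substitution has at most $\ell+2$ roles, which proves part 2. ∎

## VII. Conclusion

The reduction to disjoint arguments in [3] stops at four variables. Removing redundant instances lowers the base of the enumeration from 16 to 6 for four variables, and from 32 to 13 for five. For large $k$, the base stays at $(1-o(1))2^k$.

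These bounds concern the whole cone in its natural coordinates. They do not exclude savings from auxiliary variables or from the structure of a particular network. The constants in Theorem 2 have not been optimized, and we have not determined the exact growth rate of $M_k(n)$ for any fixed $k\ge6$.
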